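# Norm Convergence of the EM Algorithm for the Planar Radon Transform Along Almost All Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the EM algorithm of emission tomography in its continuous form, with exact data given by the planar Radon transform and with no smoothing or background term. The true image is assumed to be bounded, compactly supported, and locally bounded away from zero at almost every point where it is positive. Every Riemann integrable image qualifies. We prove that, from any start at finite Kullback-Leibler distance, the iterates converge to the true image in $L^1$ outside a set of iterations of logarithmic density zero. Hence their logarithmic averages converge in $L^1$. The whole sequence converges if the likelihood gap, which is always summable, is $O(1/(k\ln k))$. The main tool is a trace inequality for the backprojection with respect to any density that nearly fits the data. We leave open whether the exceptional set can always be removed.

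**Key words.** EM algorithm, emission tomography, Radon transform, proximal point method, Kullback-Leibler distance, strong convergence.

## 1 Introduction

Emission tomography is one of the best known applications of the EM algorithm [6, 14]. With finitely many pixels and detectors, the iterates converge [5, 19]. Tseng [17], who analyzed the EM algorithm as a proximal point method, singled this out as the one application with a complete convergence theory. He also noted that the method makes sense in infinite dimensions, where weak and strong convergence must be distinguished. The distinction matters already for the classical proximal point method, which converges weakly [13] but not always strongly [7].

We take up this question for tomography itself, where the unknown is a density in the plane and the data are its line integrals. It is easy to see that the iterates converge weakly as measures. This allows a fixed fraction of the mass to remain forever in ever finer spikes or oscillations. Such artifacts are familiar when the data are noisy [11, 19]. To know whether they persist with exact data, one needs convergence in norm.

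The continuous iteration has been studied in [2, 8, 12, 18]; see [4] for a survey. Resmerita, Engl and Iusem [12] obtain weak convergence results for kernels that are bounded and bounded away from zero. This excludes the Radon transform, whose kernel is not a function. Pouchol and Verdier [11] treat a continuous image with finitely many detectors and study cluster points in the space of measures. A remark in [2, Section 3] asserts strong convergence whenever the solution is unique. However, the argument there shows that the Kullback-Leibler distance to the solution has a limit, and not that the limit is zero. Recent results on convergence of EM and Bregman proximal iterates [3, 10] are finite-dimensional. To our knowledge, norm convergence for the Radon transform has not been proved even along a subsequence.

In Section 2 we describe the algorithm and state the convergence result (Thm. 1). In Section 3 we prove the trace inequality (Thm. 2). It says that a backprojection varies little at small scales near most of the mass of any density that nearly fits the data. In Section 4 we treat the lines on which the data greatly exceed the current fit, since the trace inequality does not control them. In Section 5 we prove Thm. 1. In Section 6 we consider averaged iterates and perturbed data.

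In our notation, $\|\cdot\|_p$ is the $L^p$ norm, $|E|$ is the measure of $E$, $t_+:=\max\{t,0\}$, and $\hat f$ is the Fourier transform of $f$, with kernel $e^{-i\xi\cdot s}$. For probability densities $f,f'$ we write $K(f,f'):=\int f\ln(f/f')$ and recall that
$$\tfrac14\|f-f'\|_1^2\le\|\sqrt f-\sqrt{f'}\|_2^2\le K(f,f').\tag{1}$$
For a density $\kappa$ on $\Re^2$, $\kappa_\delta:=\delta^{-2}\kappa(\cdot/\delta)$. The constant $C$ may change from line to line.

## 2 The EM Algorithm for Tomography

We write a line as $L=\{s:s_1\cos\theta+s_2\sin\theta=t\}$, with $\theta\in[0,\pi)$, and give the set of lines the measure $dL:=d\theta\,dt/\pi$. The Radon transform and its adjoint, the backprojection, are
$$A\phi(L):=\int_L\phi,\qquad A^*u(s):=\frac1\pi\int_0^\pi u(\theta,s_1\cos\theta+s_2\sin\theta)\,d\theta .$$
Since $A^*1=1$, $A$ maps probability densities to probability densities. After scaling, the field of view is $\Omega:=\{|s|\le1/4\}$. The true image $\phi^*$ and the start $\phi^0$ are probability densities vanishing outside $\Omega$, and the data are $y:=A\phi^*$. The EM iteration is
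$$\phi^{k+1}:=\phi^kg^k,\qquad g^k:=A^*r^k,\qquad r^k:=y/A\phi^k,\tag{2}$$
with $r^k:=0$ where $A\phi^k=0$. This is the proximal point iteration of [17] for the log-likelihood $J(\phi):=-K(y,A\phi)$. The unobserved variable is the position of an emission on its observed line. We denote the likelihood gap by
$$d_k:=J(\phi^*)-J(\phi^k)=K(y,A\phi^k).$$

We make the following assumptions.

**A1:** $\phi^*\le M$ for some $M\ge1$, and almost every point of $\{\phi^*>0\}$ has a neighborhood on which $\phi^*$ is bounded below by a positive constant.

**A2:** $K(\phi^*,\phi^0)<\infty$.

A1 holds if $\phi^*$ is bounded and continuous almost everywhere. Thus it allows edges and regions of zero activity. Under A1, the uniform density on $\Omega$ satisfies A2.

**Theorem 1** *Assume A1 and A2. Then $\{\phi^k\}$ generated by (2) has the following properties.*

*(a) Fix $\alpha\in(0,1]$ and let $n(m):=\lceil m\,2^{\alpha\sqrt{\log_2m}}\rceil$. Then, as $m\to\infty$,*
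$$\|\phi^m-\phi^*\|_1\le2\|\phi^m-\phi^{n(m)}\|_1+o(1).$$

*(b) There is a set $X\subset\{2,3,\dots\}$ with $\sum_{k\in X}1/(k\ln k)<\infty$ such that $\|\phi^k-\phi^*\|_1\to0$ as $k\to\infty$, $k\notin X$. In particular, $X$ has logarithmic density zero, i.e., $\sum_{k\in X,\,k\le n}1/k=o(\ln n)$.*

*(c) If $d_k=O(1/(k\ln k))$, then $\|\phi^k-\phi^*\|_1\to0$ along the whole sequence.*

The following lemma collects known monotonicity properties [5, 8, 12]. Let
$$\mathcal N_i:=\{k:2^i\le k<2^{i+1}\},\qquad \Delta_i:=2^id_{2^i},\qquad\gamma_k:=\int\phi^*\ln g^k .$$

**Lemma 1** *Assume A2. Then each $\phi^k$ is a probability density, and*
$$K(\phi^*,\phi^k)-K(\phi^*,\phi^{k+1})=\gamma_k\ge d_k,\qquad K(\phi^{k+1},\phi^k)\le d_k-d_{k+1}.\tag{3}$$
*Consequently $\sum_k\gamma_k<\infty$, $\sum_i\Delta_i<\infty$, $kd_k\to0$, and*
$$\tfrac12\sum_{k\in\mathcal N_i}\|\phi^{k+1}-\phi^k\|_1\le\sum_{k\in\mathcal N_i}\|\sqrt{\phi^{k+1}}-\sqrt{\phi^k}\|_2\le\sqrt{\Delta_i}.\tag{4}$$

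**Proof.** Suppose $K(\phi^*,\phi^k)<\infty$. Then $d_k\le K(\phi^*,\phi^k)$ is finite, so $A\phi^k>0$ a.e. on $\{y>0\}$ and $\int\phi^{k+1}=\int r^kA\phi^k=1$. Jensen's inequality gives $\ln g^k\ge A^*\ln r^k$. Integrating against $\phi^*$ yields the first part of (3) and continues the induction. Jensen's inequality on each line gives
$$d_k-d_{k+1}=\int y\ln\frac{A(\phi^kg^k)}{A\phi^k}\ge\int r^kA(\phi^k\ln g^k)=K(\phi^{k+1},\phi^k).$$
Thus $\{d_k\}$ is nonincreasing and summable, which implies $\sum_i\Delta_i<\infty$ and $kd_k\to0$. Finally, (4) follows from (1), (3) and the Cauchy-Schwarz inequality. ■

## 3 A Trace Inequality for the Backprojection

In this section $\phi$ and $\phi^*$ are any probability densities that vanish outside $\{|s|\le1/2\}$ and satisfy
$$\phi^*\le M,\qquad K(A\phi^*,A\phi)\le d.\tag{5}$$
Constants depend only on $M$ and on auxiliary functions fixed below. In particular, they do not depend on any bound for $\phi$.

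**Theorem 2** *Assume (5) and that $\phi,\phi^*$ vanish outside $\Omega$. Then, for every function $u\in L^2\cap L^\infty$ on the set of lines and all $v\in\Re^2$, $\delta\in(0,1]$ with $|v|\le\delta$,*
$$\int\phi(s)\,|A^*u(s+v)-A^*u(s)|\,ds\le C\Big(\big(\delta+d\ln(2/\delta)\big)^{1/2}\|u\|_2+d\,\|u\|_\infty\Big).$$

The difficulty is that (5) does not control the residual in $L^2$. Splitting according to whether $A\phi\le4M$, and using (1) and $A\phi^*\le M$, gives only
$$A(\phi-\phi^*)=f_1+f_2,\qquad\|f_1\|_2^2+\|f_2\|_1\le Cd.\tag{6}$$
We first transfer (6) to local averages of $\phi$.

**Lemma 2** *Let $\kappa$ be a smooth radial probability density supported in the unit disc, or the Poisson kernel $(2\pi)^{-1}(1+|s|^2)^{-3/2}$. For $0<\delta\le1$ we have, with norms taken over $\{|s|\le2\}$,*
$$\kappa_\delta*(\phi-\phi^*)=z_1+z_2,\qquad\|z_1\|_2^2+\|z_2\|_1\le Cd/\delta.$$

**Proof.** The filtered backprojection formula [9] reads $\kappa_\delta*z=A^*(p_\delta*Az)$, where the second convolution is in $t$ and $\hat p_\delta(\sigma)=\frac12|\sigma|\hat\kappa(\delta\sigma)$. Let $z_j:=A^*(p_\delta*f_j)$. The function $|\sigma|\hat\kappa(\sigma)$ and its derivative are in $L^2(\Re)$, so $\|p_\delta\|_1=C/\delta$. This bounds $\|z_2\|_1$.

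By the projection-slice theorem and Plancherel's identity,
$$\|p_\delta*Az\|_2^2\le C\sup_\sigma\frac{|\hat p_\delta(\sigma)|^2}{|\sigma|}\,\|z\|_2^2\le \frac C\delta\|z\|_2^2 .$$
By duality, this bounds $\|z_1\|_2$. ■

We call a Fourier multiplier $T$ on $\Re^2$ *standard* if, after an invertible linear change of variables, its symbol $\mathfrak m$ satisfies $|\partial^\beta\mathfrak m(w)|\le C_\beta|w|^{-|\beta|}$ for all $\beta$. We use the following consequence of the Calderón-Zygmund decomposition [15, Chaps. I and VI]. If $T$ is standard, $e\in L^1\cap L^2$ and $\lambda>0$, then there are a set $E$ and a splitting $e=e'+e''$ with
$$|e'|\le C\lambda,\quad\|e'\|_1\le\|e\|_1,\quad|E|\le C\|e\|_1/\lambda,\quad\int_{E^c}|Te''|\le C\|e\|_1.\tag{7}$$
These bounds are invariant under linear changes of variables, so $C$ depends only on the constants $C_\beta$.

Next we describe lines by intercept $a$ and slope $b$. Let
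$$PF(a,b):=\int F(\tau,a+b\tau)\,d\tau,\qquad P_IF(a,b):=\int_IF(\tau,a+b\tau)\,d\tau .$$
Then
$$AF=(1+b^2)^{1/2}PF,\qquad dL=\pi^{-1}(1+b^2)^{-3/2}\,da\,db.\tag{8}$$
The frequencies dual to $(a,b)$ are $(\xi,\eta)$. We call $\ell\in\{1,\frac12,\frac14,\dots\}$ dyadic, and let $\mathcal D_\ell$ be the partition of $[-\frac12,\frac12]$ into intervals $I$ of length $\ell$, with midpoints $\tau_I$.

Fix a Schwartz function $\chi\ge0$ on $\Re$ with $\chi\ge1$ on $[-1,1]$ and $\hat\chi$ supported in $[-1,1]$. Let $\omega(a,b):=\chi(b)$. Also fix a real even Schwartz function $\zeta$ with $\hat\zeta=1$ on $[-4,4]$ and $\hat\zeta$ supported in $[-8,8]$. Let $S_\ell$ be convolution in $a$ with $\ell^{-1}\zeta(\cdot/\ell)$, and let $H_\ell:=\mathrm{Id}-S_\ell$.

The next lemma shows that a good fit on whole lines limits the mass on short segments.

**Lemma 3** *Assume that $\phi$ is bounded. For each dyadic $\ell$ there are functions $\rho_I\ge0$, $I\in\mathcal D_\ell$, with*
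$$\omega P_I\phi\le C\ell+\rho_I,\qquad\sum_{I\in\mathcal D_\ell}\|\rho_I\|_1\le Cd/\ell .$$

**Proof.** Since $\chi$ decays rapidly, it suffices to prove, for each integer $N\ge1$ and $\Sigma:=\{(a,b):|b|\le N\}$, that
$$\sum_I\int_\Sigma(P_I\phi-CN^3\ell)_+\le CN^5d/\ell.\tag{9}$$
Let $\chi_I(\tau):=\chi((\tau-\tau_I)/\ell)$, viewed as a function of the first coordinate. Then
$$0\le P_I\phi\le S_\ell P(\chi_I\phi)+H_\ell P(\chi_I\phi^*)+q_I,\qquad q_I:=H_\ell P(\chi_I(\phi-\phi^*)).$$
The second term is at most $C\ell$.

We bound the first term using the Poisson kernel $\kappa$. This term is the integral of $\phi(s)$ against $\chi_I(s_1)\ell^{-1}\zeta((a+bs_1-s_2)/\ell)$. For $|b|\le N$ and any $\tau\in I$, the absolute value of this weight is at most $CN^3\ell\,\kappa_\ell(s-(\tau,a+b\tau))$. Averaging over $\tau\in I$ gives $|S_\ell P(\chi_I\phi)|\le CN^3P_I(\kappa_\ell*\phi)$. Hence, on $\Sigma$,
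$$0\le P_I\phi\le\lambda+\rho_I'+q_I,\qquad\lambda:=CN^3\ell,\quad\rho'_I:=CN^3P_I\big((\kappa_\ell*\phi-2M)_+\big).\tag{10}$$
The function $(\kappa_\ell*\phi-2M)_+$ vanishes for $|s|>2$. Elsewhere it is at most $z_1^2+|z_2|$, with $z_1,z_2$ from Lemma 2. Thus $\sum_I\int_\Sigma\rho_I'\le CN^4d/\ell$.

We now express $q_I$ through the residual. Write $\chi_I(\tau)=\int c(\sigma)e^{i\sigma\tau}d\sigma$, where $c$ is supported in $|\sigma|\le1/\ell$. With a tilde denoting the Fourier transform in $a$,
$$\widetilde{P(\chi_IF)}(\xi,b)=\int c(\sigma)\,\widetilde{PF}(\xi,b+\sigma/\xi)\,d\sigma .$$
On the spectrum of $H_\ell$ we have $|\sigma/\xi|\le1$. Therefore $q_I=T_If$ on $\Sigma$, where $f:=1_{\{|b|\le N+1\}}P(\phi-\phi^*)$ and $T_I$ has symbol $\chi_I(\eta/\xi)(1-\hat\zeta(\ell\xi))$. In the variables $\xi$ and $\eta':=(\eta-\tau_I\xi)/\ell$, the symbol is $\chi(\eta'/\xi)(1-\hat\zeta(\ell\xi))$. Since $\chi$ is a Schwartz function, $T_I$ is standard, uniformly in $I$ and $\ell$.

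By (6) and (8), $f=f_0+e$ with $f_0,e$ bounded and $\|f_0\|_2^2+\|e\|_1\le CN^2d$. Apply (7) to $T_I$ and $e$ at height $\ell$, obtaining $e'_I,e''_I,E_I$. Then $q_I=w_I+T_Ie_I''$ on $\Sigma$, where $w_I:=T_I(f_0+e'_I)$. Since $\sum_I\chi_I^2\le C$ and $\|e_I'\|_2^2\le C\ell\|e\|_1$,
$$\sum_I\|w_I\|_2^2\le CN^2d,\qquad|E_I|\le CN^2d/\ell.\tag{11}$$
The function $T_Ie''_I$ is in $L^2$ and is integrable off $E_I$, so it is integrable. Its Fourier transform vanishes near $\xi=0$. Hence its integral in $a$ is zero for a.e. $b$, and
$$\Big|\int_{\Sigma\cap E_I}T_Ie_I''\Big|\le\int_{E_I^c}|T_Ie_I''|\le CN^2d.\tag{12}$$

On $\Sigma\setminus E_I$, (10) gives
$$(P_I\phi-\lambda-\ell)_+\le\rho'_I+w_I^2/\ell+|T_Ie_I''| .$$
On $\Sigma\cap E_I$ we use $P_I\phi\ge0$ to avoid an absolute value:
$$(P_I\phi-\lambda-\ell)_+\le P_I\phi\le\lambda+\ell+\rho'_I+w_I^2/\ell+T_Ie_I''.$$
Integrating both bounds, using (11) and (12), and summing over the $1/\ell$ intervals yields (9). ■

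The next lemma shows that functions with separated spectra remain nearly orthogonal after truncation. The way (7) is used here and above follows an idea of Bourgain [1].

**Lemma 4** *Let $T$ be standard, with an even symbol taking values in $[0,1]$. Let $f,\bar f\in L^2$ be real, with $Tf=f$ and $T\bar f=0$. Let $t,\bar t$ be their truncations to $[-\lambda,\lambda]$, and let $\epsilon:=\|f-t\|_1+\|\bar f-\bar t\|_1$. Then $|\langle t,\bar t\rangle|\le C\lambda\epsilon$.*

**Proof.** Apply (7) to $\bar f-\bar t=e'+e''$ at height $\lambda$, and let $\bar z:=\bar t+e'$. Then $|\bar z|\le C\lambda$, $\|\bar z-\bar t\|_1\le\epsilon$, and $T\bar z=-Te''$ is integrable. Since the symbol lies in $[0,1]$,
$$\|T\bar z\|_2^2\le\langle T\bar z,\bar z\rangle\le C\lambda\|T\bar z\|_1 .$$
Hence
$$\|T\bar z\|_1\le C\epsilon+|E|^{1/2}\|T\bar z\|_2\le C\epsilon+C(\epsilon\|T\bar z\|_1)^{1/2},$$
so $\|T\bar z\|_1\le C\epsilon$. The same argument for $\mathrm{Id}-T$ and $f$ gives $z$ with $|z|\le C\lambda$, $\|z-t\|_1\le\epsilon$ and $\|z-Tz\|_1\le C\epsilon$. Thus
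$$\langle z,\bar z\rangle=\langle z,T\bar z\rangle+\langle z-Tz,\bar z\rangle=O(\lambda\epsilon),$$
and $\langle t,\bar t\rangle$ differs from this by $O(\lambda\epsilon)$. ■

We now sum over pairs of segments, organized by a Whitney decomposition as in [16].

**Lemma 5** *Assume that $\phi$ is bounded, $|F|\le\phi$, and $\delta$ is dyadic. Then $\omega H_\delta PF=t+e$ with $\|t\|_2^2\le C(\delta+d\ln(2/\delta))$ and $\|e\|_1\le Cd$.*

**Proof.** For dyadic $\ell\ge\delta$ and $I\in\mathcal D_\ell$, let $f_I:=\omega H_\delta P_IF$. Let $t_I$ be its truncation to $[-C_1\ell,C_1\ell]$, and let $e_I:=f_I-t_I$. The operator $H_\delta$ commutes with multiplication by $\omega$ and is bounded on $L^1$ and $L^\infty$. So, for a sufficiently large constant $C_1$, Lemma 3 gives
$$\sum_{I\in\mathcal D_\ell}\|e_I\|_1\le Cd/\ell.\tag{13}$$

On the spectrum of $f_I$ we have $|\xi|\ge4/\delta$ and $|\eta-\xi\tau|\le1$ for some $\tau\in I$. Hence $|\eta/\xi-\tau_I|\le3\ell/4$ there. Take a smooth $\vartheta:\Re\to[0,1]$ equal to $1$ on $[-\frac34,\frac34]$ and to $0$ outside $(-\frac54,\frac54)$. Lemma 4, applied with the symbol $\vartheta((\eta/\xi-\tau_I)/\ell)$, gives
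$$|\langle t_I,t_{I'}\rangle|\le C\ell(\|e_I\|_1+\|e_{I'}\|_1)\tag{14}$$
whenever $I,I'\in\mathcal D_\ell$ are neither equal nor adjacent.

Let $Q_\ell$ be the sum of $\langle t_I,t_{I'}\rangle$ over ordered pairs of equal or adjacent intervals in $\mathcal D_\ell$. If $\ell\ge2\delta$ and $I$ has halves $I_1,I_2$, then
$$t_I-t_{I_1}-t_{I_2}=e_{I_1}+e_{I_2}-e_I .$$
By (13) and the bounds on the truncations, replacing each $t_I$ by $t_{I_1}+t_{I_2}$ changes $Q_\ell$ by at most $Cd$. The resulting sum consists of $Q_{\ell/2}$ and of terms covered by (14), in which each interval occurs a bounded number of times. Hence $|Q_\ell-Q_{\ell/2}|\le Cd$. At the finest level,
$$Q_\delta\le3\sum_I\|t_I\|_2^2\le C\delta\sum_I\|f_I\|_1\le C\delta\|F\|_1\le C\delta .$$
Thus $Q_1\le C(\delta+d\ln(2/\delta))$. Take $t:=t_I$ and $e:=e_I$ for $I=[-\frac12,\frac12]$. ■

**Proof of Theorem 2.** Mollifying both $\phi$ and $\phi^*$ preserves (5), by the joint convexity of $K$. Also, the left side of the desired inequality is continuous in $\phi\in L^1$. So we may assume that $\phi$ is bounded, with both supports in $\{|s|\le1/2\}$. We may also assume that $\delta$ is dyadic and that $u$ vanishes unless $|b|\le1$. The other lines are treated by exchanging the two coordinates.

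Let $F(s):=\phi(s)\,\mathrm{sign}(A^*u(s+v)-A^*u(s))$ and $f:=PF$. By (8), the left side equals
$$\int_{|b|\le1}\frac{u\,D_vf}{\pi(1+b^2)}\,da\,db,\qquad D_vf(a,b):=f(a+bv_1-v_2,b)-f(a,b).$$
Say that a function has *size* $(\mu_1,\mu_2)$ if, on $\{|b|\le1\}$, it is a sum $t+e$ with $\|t\|_2\le C\mu_1$ and $\|e\|_1\le C\mu_2$. We must show that $D_vf$ has size $((\delta+d\ln(2/\delta))^{1/2},d)$. Summing over dyadic $\ell$,
$$f=H_\delta f+\sum_{\delta\le\ell<1}S_{\ell/2}(H_{2\ell}-H_\ell)f+S_1f .$$
By Lemma 5, $D_vH_\delta f$ has the required size. For each $|b|\le1$, $D_vS_{\ell/2}$ is convolution in $a$ with a kernel of $L^1$ norm at most $C\delta/\ell$. By Lemma 5 again, the term with index $\ell$ contributes size
$$\frac\delta\ell\Big(\big(\ell+d\ln(2/\delta)\big)^{1/2},\,d\Big),$$
and these sizes sum to the required one. Finally, $f$ has size $(1,d)$, by Lemma 3 with $\ell=1$ and $\|F\|_1\le1$. So $D_vS_1f$ has size $(\delta,\delta d)$. ■

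## 4 Local Estimates for the Iterates

We return to the iteration (2) under A1 and A2. Call an open disc $B$ *admissible* if $\phi^*\ge c_0$ on the concentric disc $3B$, for some $c_0>0$. Fix such a disc, and let $\mathcal L$ be the set of lines meeting $2B$. Then $y$ is bounded below on $\mathcal L$ by a positive constant. Constants may now depend on $\phi^*,\phi^0$ and $B$. From here on, $\kappa$ is the compactly supported kernel of Lemma 2. Pointwise statements hold almost everywhere.

Define
$$u^k:=(\min\{r^k,2\}-1)1_{\mathcal L},\qquad h^k:=A^*u^k .$$
With $\psi(t):=t-1-\ln t$, we have $\int_{\{y>0\}}y\,\psi(1/r^k)\le d_k$. Also, $\psi(1/r)$ dominates a multiple of $(\min\{r,2\}-1)^2$ for $r>0$, and a multiple of $\ln r$ for $r\ge2$. Hence
$$\|u^k\|_2^2\le Cd_k,\qquad\int_{\{r^k>2\}}y\,(1+\ln r^k)\le Cd_k.\tag{15}$$
On $2B$ we have $g^k=1+h^k+A^*((r^k-2)_+)$. Therefore
$$g^k\ge1+h^k\ \text{ on }2B,\qquad\int_{2B}\phi^k|h^k|\le\|\phi^{k+1}-\phi^k\|_1+Cd_k.\tag{16}$$
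Moreover, $\sum_k\int_B(h^k)^2\le\sum_k\|u^k\|_2^2<\infty$, so $h^k\to0$ a.e. on $B$.

The first lemma bounds the amount of data on badly underfitted lines.

**Lemma 6** *For all large $k$ and all $R\in[4,k^{1/4}]$,*
$$\int_{\mathcal L\cap\{r^k>R\}}y\le C\gamma_k/R .$$

**Proof.** Let $W:=\mathcal L\cap\{r^k>R\}$, $\beta:=A^*1_W$, and $G:=A^*\min\{r^k,2\}\le2$. Then
$$g^k\ge G+(R-2)\beta\ge G(1+R\beta/4).$$
By Jensen's inequality and (15), $\int\phi^*\ln G\ge\int y\ln\min\{r^k,2\}\ge-Cd_k$. Since $d_k\le\gamma_k$ and $\phi^*\ge c_0$ on $3B$, it follows that
$$\int_{3B}\min\{1,R\beta\}\le C\gamma_k.\tag{17}$$
Each line in $W$ meets $3B$ in a chord of length at least some $c_1>0$, so $\int_{3B}\beta\ge c_1|W|$.

The Hardy-Littlewood-Sobolev inequality [15] gives $\|Az\|_2^2=C\int|\hat z(w)|^2|w|^{-1}dw\le C\|z\|_{4/3}^2$. By duality, $\|\beta\|_4\le C|W|^{1/2}$. Since $|W|\le Cd_k\le C/k$ by (15), we obtain for large $k$
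$$\int_{\{\beta>1/R\}}\beta\le R^3\|\beta\|_4^4\le Ck^{3/4}|W|^2\le c_1|W|/2 .$$
Thus the left side of (17) is at least $c_1R|W|/2$. The claim follows from $y\le M$. ■

The next two lemmas limit how far the iterates can fall at a typical point of $B$.

**Lemma 7** *Let $Z_i:=\sum_{k\in\mathcal N_i}|h^k|$. For all large $i$ there is a set $E_i\subset B$ with*
$$|E_i|\le C\Delta_i,\qquad\int_{B\setminus E_i}Z_i\le C\big(\sqrt{\Delta_i}+\sqrt i\,\Delta_i\big).$$

**Proof.** Let $\phi:=\phi^{2^i}$, $\delta:=2^{-i}$ and $d:=d_{2^i}=\delta\Delta_i$. We assume that $\delta$ is less than the radius of $B$. Let
$$V:=\sum_{k\in\mathcal N_i}\big|\sqrt{\phi^{k+1}}-\sqrt{\phi^k}\big|,\qquad\phi':=\phi\,1_{2B}\,1_{\{V\le\sqrt\phi/2\}} .$$
By (4), $\int_{2B}(\phi-\phi')\le4\|V\|_2^2\le4\Delta_i$. Also $\phi'\le4\phi^k$ for all $k\in\mathcal N_i$. So (4) and (16) give $\int\phi'Z_i\le C(\sqrt{\Delta_i}+\Delta_i)$.

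Apply Thm. 2 to $\phi$ and each $u^k$, $k\in\mathcal N_i$. Since $\|u^k\|_2\le C\sqrt d$ and $\|u^k\|_\infty\le1$, we get for $|v|\le\delta$
$$\int\phi'(s)Z_i(s+v)\,ds\le\int\phi'Z_i+C2^i\big((\delta+id)^{1/2}d^{1/2}+d\big)\le C\big(\sqrt{\Delta_i}+\sqrt i\,\Delta_i\big).$$
Averaging over $v$ gives the same bound for $\int(\kappa_\delta*\phi')Z_i$. Let $E_i:=\{s\in B:\kappa_\delta*\phi'(s)<c_0/2\}$. The second claim follows.

At each point of $E_i$, either $|\kappa_\delta*(\phi-\phi^*)|$ or $\kappa_\delta*((\phi-\phi')1_{2B})$ exceeds $c_0/4$. Lemma 2 and Chebyshev's inequality then give $|E_i|\le C\Delta_i$. ■

Fix $\alpha\in(0,1]$. For a given index $m$, define
$$q:=\sqrt{\log_2m},\qquad R_k:=\min\{k^{1/4},2^{\alpha q/4}\}.\tag{18}$$

**Lemma 8** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For every sufficiently large power of two $l$ and every $m>l$, there is a set $U\subset B$ with $|B\setminus U|\le\epsilon$ on which*
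$$\phi^l\ge c_\epsilon,\qquad h^k\ge-\tfrac12\quad\text{and}\quad\phi^{k+1}\ge c_\epsilon/R_k\quad(l\le k<m).$$

**Proof.** By (3), $\int\phi^*(\ln(\phi^*/\phi^l))_+\le K(\phi^*,\phi^0)+1$. So we can choose $c_\epsilon$, independent of $l$, with $|B\cap\{\phi^l<c_\epsilon\}|\le\epsilon/2$.

Write $l=2^{i_0}$, and let $E:=\bigcup_{i\ge i_0}E_i$ and
$$Y:=\sum_{i_0\le i\le q^2}\frac{Z_i}{\min\{i,q\}} .$$
For $1\le i\le q^2$ we have $\sqrt i\le\min\{i,q\}$, and the sum of $\min\{i,q\}^{-2}$ over these $i$ is at most 3. Lemma 7 and the Cauchy-Schwarz inequality give
$$\int_{B\setminus E}Y\le C\Big(\sum_{i\ge i_0}\Delta_i\Big)^{1/2}+C\sum_{i\ge i_0}\Delta_i .$$
This bound and $|E|$ tend to zero as $l\to\infty$, uniformly in $m$. Recall also that $h^k\to0$ a.e. So, for large $l$, outside a subset of $B$ of measure at most $\epsilon/2$ we have $Y\le\alpha/20$ and $h^k\ge-1/2$ for all $k\ge l$.

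At such a point, let $l\le k<m$ with $k\in\mathcal N_i$. By (16),
$$\sum_{j=l}^k\ln g^j\ge-2\sum_{j=l}^k|h^j|\ge-2Y\min\{i,q\}\ge-\frac\alpha{10}\min\{i,q\}\ge-\ln R_k .$$
Thus $\phi^{k+1}\ge\phi^l/R_k$. ■

## 5 Convergence of the EM Algorithm

We split each EM step into a bounded multiplicative factor and a small added mass. Thm. 2, applied with a later iterate as the weight, shows that the product of the factors is nearly constant at small scales. Lemmas 6 and 8 show that the added mass stays small under the subsequent multiplications.

**Proof of Theorem 1.** (a) Write $n:=n(m)$ and $\delta:=1/n$. Limits are taken as $m\to\infty$. Since $nd_n\to0$, Lemma 2 gives
$$\|\kappa_\delta*\phi^n-\phi^*\|_1\to0.\tag{19}$$
We claim that, for every admissible disc $B$,
$$\int_B\big(\min\{\phi^m,\phi^n\}-\kappa_\delta*\phi^m\big)_+\to0.\tag{20}$$

Fix $\epsilon\in(0,1)$ and take $c_\epsilon$ from Lemma 8. Then fix a power of two $l\ge256$ so large that Lemmas 6 and 8 apply and $\sum_{k\ge l}\gamma_k\le\epsilon^2c_\epsilon$. Let $m$ be large enough that $R_k\ge4$ for all $k\ge l$, and take $U$ from Lemma 8. Define
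$$\bar u^k:=(\min\{r^k,R_k\}-1)1_{\mathcal L},\qquad G^k:=1+A^*\bar u^k,\qquad\nu^k:=\phi^kA^*\big((r^k-R_k)_+1_{\mathcal L}\big).$$
On $B$ we have $0\le1+h^k\le G^k\le g^k$ and $\phi^{k+1}=\phi^kG^k+\nu^k$. Thus, on $B$,
$$\phi^m=\phi^l\prod_{j=l}^{m-1}G^j+\sum_{k=l}^{m-1}\nu^k\prod_{j=k+1}^{m-1}G^j.\tag{21}$$
By Lemma 6, $\|\nu^k\|_1\le\int_{\mathcal L\cap\{r^k>R_k\}}y\le C\gamma_k/R_k$. Hence
$$\sum_{k=l}^{m-1}R_k\|\nu^k\|_1\le C\epsilon^2c_\epsilon.\tag{22}$$

Let
$$\Theta(s,v):=\sum_{k=l}^{m-1}|G^k(s+v)-G^k(s)| .$$
Since $|\bar u^k|\le R_k|u^k|$, we have $\|\bar u^k\|_2\le C2^{\alpha q/4}k^{-1/2}$ and $\|\bar u^k\|_\infty\le2^{\alpha q/4}$. Apply Thm. 2 to $\phi^n$, with $d=d_n\le C/n$. Using $m/n\le2^{-\alpha q}$ and $\ln n\le Cq^2$, we obtain, uniformly for $|v|\le\delta$,
$$\int\phi^n(s)\Theta(s,v)\,ds\le C2^{\alpha q/4}\Big(\sqrt{\frac{m\ln n}n}+\frac mn\Big)\le Cq\,2^{-\alpha q/4}\to0.\tag{23}$$

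Let $\mu$ be the probability measure $\phi^n(s)\kappa_\delta(v)\,ds\,dv$, and let
$$\Gamma:=\{(s,v):s\in B,\ s+v\in U,\ \phi^m(s+v)\le1/\epsilon,\ \Theta(s,v)\le\epsilon\}.$$
Under $\mu$, the point $s+v$ has density $\kappa_\delta*\phi^n$, which tends in $L^1$ to $\phi^*\le M$. The part of the $\delta$-neighborhood of $B$ outside $U$ has area at most $\epsilon+o(1)$, and $|\{\phi^m>1/\epsilon\}|\le\epsilon$. Together with (23), this gives
$$\mu\big((B\times\Re^2)\setminus\Gamma\big)\le2M\epsilon+o(1).\tag{24}$$

Let $(s,v)\in\Gamma$ and $s':=s+v$. Since $G^j(s')\ge1/2$, we have $G^j(s)\le G^j(s')\exp(2|G^j(s)-G^j(s')|)$. Therefore, for $l\le k\le m$,
$$\prod_{j=k}^{m-1}G^j(s)\le e^{2\epsilon}\prod_{j=k}^{m-1}g^j(s')=e^{2\epsilon}\frac{\phi^m(s')}{\phi^k(s')} .$$
Substituting into (21) and using the lower bounds of Lemma 8 yields
$$\phi^m(s)\le e^{2\epsilon}\phi^m(s')+\frac{e^{2\epsilon}}{\epsilon c_\epsilon}\Big(|\phi^l(s)-\phi^l(s')|+\sum_{k=l}^{m-1}R_k\nu^k(s)\Big).\tag{25}$$

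We bound $\min\{\phi^m,\phi^n\}(s)$ by (25) on $\Gamma$ and by $\phi^n(s)$ off $\Gamma$, and integrate against $\kappa_\delta(v)$. This gives
$$\min\{\phi^m,\phi^n\}\le e^{2\epsilon}\,\kappa_\delta*\phi^m+\rho\quad\text{on }B,$$
where $\rho\ge0$ satisfies, by (22) and (24),
$$\int_B\rho\le C\epsilon+o(1)+\frac{e^{2\epsilon}}{\epsilon c_\epsilon}\sup_{|v|\le\delta}\|\phi^l(\cdot+v)-\phi^l\|_1 .$$
The last term tends to zero because $l$ is fixed. So the upper limit of the integral in (20) is at most $C\epsilon$, with $C$ independent of $\epsilon$. This proves (20).

By A1, for any $\epsilon>0$ there is a finite union $O$ of admissible discs with $\int_O\phi^*\ge1-\epsilon$. By (19), $\phi^n\to\phi^*$ weakly as measures. Since $O$ is open, $\limsup\int_{O^c}\phi^n\le\epsilon$. Hence (20) holds with $\Re^2$ in place of $B$. Now write
$$\phi^m-\phi^*=(\phi^m-\phi^n)_++\big(\min\{\phi^m,\phi^n\}-\kappa_\delta*\phi^m\big)+\kappa_\delta*(\phi^m-\phi^n)+(\kappa_\delta*\phi^n-\phi^*).$$
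Integrating positive parts gives
$$\int(\phi^m-\phi^*)_+\le2\int(\phi^m-\phi^n)_++o(1).$$
All three densities have mass one, so this is (a).

(b) Take $\alpha=1$ and let $W_j:=\{m:2^{j^2}\le m<2^{(j+1)^2}\}$ for $j\ge1$. For $m\in W_j$ we have $n(m)\le2^{(j+2)^2}$, so (4) gives
$$\|\phi^m-\phi^{n(m)}\|_1\le\lambda_j:=2\sum_{j^2\le i<(j+2)^2}\sqrt{\Delta_i}.$$
The sum has $4j+4$ terms, and each $i$ occurs for at most two values of $j$. By the Cauchy-Schwarz inequality,
$$\sum_j\lambda_j^2/j\le C\sum_i\Delta_i<\infty .$$
Choose $\epsilon_j\downarrow0$ so slowly that $\sum_j\lambda_j^2/(j\epsilon_j^2)<\infty$. Let $X$ be the union of those $W_j$ for which $\lambda_j>\epsilon_j$. Since $\sum_{k\in W_j}1/(k\ln k)\le C/j$, the series $\sum_{k\in X}1/(k\ln k)$ converges. Convergence outside $X$ follows from (a). Kronecker's lemma shows that $X$ has logarithmic density zero.

(c) The hypothesis gives $\Delta_i\le C/i$. The indices from $m$ to $n(m)$ meet at most $\alpha q+3$ of the sets $\mathcal N_i$, all with $i\ge q^2-1$. By (4) and (a), $\limsup_m\|\phi^m-\phi^*\|_1\le C\alpha$, with $C$ independent of $\alpha$. Let $\alpha\to0$. ■

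## 6 Further Results on Convergence

Averaging removes the exceptional set and yields a reconstruction that is stable under perturbation of the data. For a probability density $y'$ on the set of lines, let $\phi^k[y']$ be generated by (2) from $\phi^0$ with $y'$ in place of $y$. Define
$$\bar\phi^n[y']:=\Big(\sum_{k=1}^n\frac1k\Big)^{-1}\sum_{k=1}^n\frac{\phi^k[y']}k .$$

**Corollary 1** *Assume A1 and A2. Then $\|\bar\phi^n[y]-\phi^*\|_1\to0$ as $n\to\infty$. Moreover, there are stopping indices $n_\sigma$, which may depend on $\phi^*$ and $\phi^0$, such that*
$$\sup_{\|y'-y\|_1\le\sigma}\|\bar\phi^{n_\sigma}[y']-\phi^*\|_1\to0\quad\text{as }\sigma\to0.$$

**Proof.** The first claim follows from Thm. 1(b) and $\|\phi^k-\phi^*\|_1\le2$. For the second, it suffices to show that each $\phi^k[\cdot]$ is continuous in $L^1$ at $y$. We can then let $n_\sigma\to\infty$ sufficiently slowly.

We use induction on $k$. Let $y_j\to y$ in $L^1$. From any subsequence we can extract a further one along which $y_j$, $\phi^k[y_j]$ and $A\phi^k[y_j]$ converge almost everywhere. Fatou's lemma then gives $\liminf_j\phi^{k+1}[y_j]\ge\phi^{k+1}[y]$ almost everywhere. Since $\int\phi^{k+1}[y_j]\le1=\int\phi^{k+1}[y]$, this implies convergence in $L^1$. ■

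Our analysis does not settle whether $X$ can always be taken empty. By Thm. 1(c), in any counterexample the sequence $\{d_k\}$ would be nonincreasing and summable with $\limsup_k d_k\,k\ln k=\infty$. The analysis also gives no convergence rate and no explicit stopping rule for noisy data. These questions, and the extension to three dimensions, remain open here.
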